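# When Do Narrative Restrictions Identify a Shock? A Sharp Criterion and the Optimal Rate for Linear Narratives in Gaussian SVARs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a historical narrative reveals about a shock in a Gaussian structural vector autoregression with $n$ variables. A narrative is any finite system of linear inequalities, with nonnegative thresholds, on the path of one shock. Probabilities are conditional on the narrative being true. Let $r_k$ be the probability that some unit-variance combination of $k$ independent white-noise series satisfies the narrative. With a known reduced form, I show that: 1) the conditional identified set has diameter of order $r_{n-1}/r_n$ with high probability, with constants that depend only on $n$ and the probability level; 2) no estimator has a smaller order of error, on average over the direction of the true shock; and 3) for fixed $n$, the set shrinks to the truth along a sequence of narratives if and only if $r_{n-1}\to0$. This settles a conjecture of Giacomini, Kitagawa and Read for this class of narratives. With an estimated reduced form and a growth condition, their robust credible region has length of the same order and coverage tending to one, for any impulse response that is not at an extreme of its unrestricted range. A single shock-rank restriction identifies the shock at the rate $(\log T)^{-1/2}$.

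**JEL classification:** C11, C13, C32

**Keywords:** Conditional identified set, convergence rate, frequentist coverage, shock-rank restrictions

## 1 Introduction

Historical records are a common source of identifying information in structural vector autoregressions (SVARs). Antolín-Díaz and Rubio-Ramírez (2018) restrict the signs of shocks on chosen dates, Ludvigson, Ma and Ng (2021) restrict their size, and Ben Zeev (2018) restricts their averages. Giacomini, Kitagawa and Read (2021) (GKR) develop the econometrics of these 'narrative restrictions' (NR). They also introduce 'shock-rank restrictions', which state, for instance, that one date had the largest shock in the sample.

GKR show that one NR can be point-identifying in the formal sense. Yet any sample leaves a whole set of parameters, the 'conditional identified set', that fit equally well. Formal identification therefore does not say how much a narrative teaches us. GKR conjecture that their class of posteriors collapses to the truth as suitably generated restrictions accumulate, and support this with a bivariate simulation in which the reduced form is known. Their coverage theorem, also in the revised version (Giacomini, Kitagawa and Read (2023)), requires the NR to involve a statistic of fixed dimension. This excludes the shock-rank restriction in their own application.

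This paper finds the size of the conditional identified set for every linear narrative about one Gaussian shock, conditional on the narrative being true. The class allows signs, ranks, averages and lower bounds on the size of signed shocks, in any number and combination. It excludes restrictions on the historical decomposition.

The answer comes from a placebo experiment. Replace the data by $k$ independent white-noise series, and let $r_k$ be the probability that some unit-variance combination of them satisfies the narrative. With $n$ variables and a known reduced form, the conditional identified set has diameter of order
$$\rho=r_{n-1}/r_n .$$
The upper and lower bounds hold in finite samples. Their constants do not depend on the sample length, the number of restrictions or their form. No estimator improves on this order in the worst case, so protection against the choice of prior costs at most a constant factor.

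A dichotomy follows. The number $r_{n-1}$ is the probability that the *other* shocks can be combined to mimic the narrative. I show that $\rho\to0$ if and only if $r_{n-1}\to0$. Narratives that reliably exclude the shocks uncorrelated with the true one must therefore exclude, in the limit, every shock but the true one. Traditional sign restrictions behave differently, since they can leave a small identified set that never shrinks.

Finally, I allow the reduced form to be estimated, under a growth condition that the single shock-rank restriction always satisfies. For a nondegenerate impulse response, the robust credible region of Giacomini and Kitagawa (2021) and GKR then has length of order $\rho$ and coverage tending to one.

To my knowledge, neither a rate nor a criterion for consistency was available for general linear NR. Giacomini, Kitagawa and Read (2022) and Plagborg-Møller (2022) compare shock-sign restrictions with narrative proxies. Hirano and Porter (2003) and Chernozhukov and Hong (2004) study parameter-dependent support with independent observations, a structure that a general narrative lacks.

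The closest mathematical work is in stochastic geometry. Shock-sign restrictions generate a random hyperplane tessellation, whose cells are well understood (Cover and Efron (1967), Hug and Schneider (2016), Kabluchko, Temesvari and Thäle (2021)). I claim no novelty for the order $1/K$ under $K$ such restrictions. With zero thresholds, the $r_k$ are the Grassmann angles of a cone (Grünbaum (1968)), which describe whether a random section of the cone is trivial (Amelunxen et al. (2014)). The new step here is to show that they also determine the size of a section through a random point of the cone, uniformly in the ambient dimension.

Two ideas in the proofs are borrowed. Bounding the overlap of a convex set with its translates through its projection body goes back to Schmuckenschläger (1992) and Gardner and Zhang (1998); see Langharst, Roysdon and Zvavitch (2022) for general measures. The rotation argument for the dichotomy adapts Ledoux (1994) and Kindler and O'Donnell (2012).

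**Outline.** Section 2 introduces the ideas with two variables, and Section 3 gives the framework. Section 4 contains the rate and the criterion. Section 5 shows that the rate is optimal. Section 6 treats an estimated reduced form, and Section 7 concludes. Derivations and proofs are in the appendices.

**Generic notation:** $\|\cdot\|$ is the Euclidean norm and $e_i$ is the $i$th coordinate vector. $\sigma$ is the uniform probability on the unit sphere $\mathcal S^{n-1}$, and $\gamma$ is the standard Gaussian measure on $\mathbb R^T$. The volume of a convex set $A$ in its own dimension is $|A|$, and a point has volume one. I write $x\lesssim y$ if $x\le Cy$ with $C$ depending only on $n$, and $x\asymp y$ if also $y\lesssim x$.

## 2 Bivariate example

Let $z_1,\dots,z_T\in\mathbb R^2$ be standardized VAR innovations. The shock of interest is $\varepsilon_{1t}=q_0'z_t$, where $q_0$ is an unknown point on the unit circle.

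### 2.1 Shock-sign restrictions

Suppose the sign of the shock is known on $K$ dates. The lines orthogonal to the corresponding $z_t$ cut the circle into $2K$ arcs, and the conditional identified set is the arc containing $q_0$.

One noise series and its negative produce two of the $2^K$ sign patterns, while combinations of two series produce $2K$. Hence $\rho=r_1/r_2=1/K$, and the average arc has length $\pi\rho$.

### 2.2 Shock-rank restrictions

Suppose instead that the date of the largest shock is known. There is now one arc for each vertex of the convex hull of $z_1,\dots,z_T$. If $f_T$ is the expected number of vertices, then $r_1=2/T$ and $r_2=f_T/T$. The circumference divided by $f_T$ is again $\pi\rho$. Since $f_T\sim2\sqrt{2\pi\log T}$ (Rényi and Sulanke (1963)), this suggests that one historical statement can identify the shock.

Counting does not prove this, for two reasons. The truth is more likely to fall in a large cell, so its cell might be much larger than average. Also, with more variables, a cell of small volume can be long and thin.

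For example, the narrative $\varepsilon_{11}\le\varepsilon_{12}\le(1+\delta)\varepsilon_{11}$ has vanishing ex ante probability as $\delta\downarrow0$. But two noise series can always reproduce it. With three variables, it therefore always admits a shock uncorrelated with the true one.

## 3 General framework

### 3.1 SVAR($p$)

Let $n\ge2$ and
$$y_t=Bx_t+\Sigma_{tr}Q\varepsilon_t,\qquad \varepsilon_t\overset{iid}\sim N(0,I_n),\qquad t=1,\dots,T .$$
Here $x_t$ stacks $p$ lags, the initial conditions are fixed, $\Sigma_{tr}$ is the Cholesky factor of a positive definite $\Sigma$, and $Q$ is orthonormal. The reduced-form parameter is $\phi=(B,\Sigma)$, with true value $\phi_0$.

Let $Z(\phi)$ be the $T\times n$ matrix with rows $(\Sigma_{tr}^{-1}(y_t-Bx_t))'$, and put $Z=Z(\phi_0)$. If $q_0$ is the true first column of $Q$, the path of the first shock is $\varepsilon=Zq_0\in\mathbb R^T$. An impulse response to this shock has the form $\eta=c(\phi)'q$, with $c(\cdot)$ smooth. Its true value is $\eta_0$.

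### 3.2 Narrative restrictions

**Definition 3.1.** A *linear narrative* is a set
$$\mathcal N=\{x\in\mathbb R^T:\nu_j'x\ge\tau_j,\ j=1,\dots,s\},$$
where $s\ge1$, the $\nu_j$ are distinct unit vectors, $\tau_j\ge0$, and the ex ante probability $r=\gamma(\mathcal N)$ is positive.

A shock-sign restriction has $\nu_j=\pm e_t$ and $\tau_j=0$. A positive threshold says that the shock was large. A comparison of two dates has $\nu_j=(e_k-e_t)/\sqrt2$.

The conditional identified set for $q_0$ is
$$\mathcal Q(\phi)=\{q\in\mathcal S^{n-1}:Z(\phi)q\in\mathcal N\},\qquad \mathcal Q=\mathcal Q(\phi_0).$$
The narrative fixes the sign of the shock, so I impose no other sign normalization. Let $\underline\eta(\phi)$ and $\overline\eta(\phi)$ be the minimum and maximum of $c(\phi)'q$ over $\mathcal Q(\phi)$. I omit the argument when $\phi=\phi_0$.

### 3.3 Conditional and placebo experiments

Let $P_*$ be the law under which $Z$ has independent standard normal entries. Let
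$$P_q=P_*(\,\cdot\mid Zq\in\mathcal N)$$
be its law when the parameter is $q$ and the narrative is true. This is the law behind the conditional likelihood in GKR.

It also arises when a researcher chooses questions independently of the shocks, the possible answers partition $\mathbb R^T$, and she imposes the correct answer. Given the answer, the data follow $P_{q_0}$. Both examples in Section 2 are of this kind, as is the simulation behind GKR's conjecture.

**Definition 3.2.** Let $G_k$ be a $T\times k$ matrix of independent standard normals. The *placebo probabilities* of $\mathcal N$ are
$$r_k=\Pr(G_kv\in\mathcal N\text{ for some unit vector }v\in\mathbb R^k).$$
The *resolution* of $\mathcal N$ in an $n$-variable SVAR is $\rho=r_{n-1}/r_n$.

We have $2r=r_1\le r_2\le\cdots\le1$. These numbers involve neither the data nor the parameters.

Complete $q_0$ to an orthonormal basis, and write $Z$ in that basis as $(\varepsilon,W)$. Under $P_{q_0}$, the $T\times(n-1)$ matrix $W$ is standard normal and independent of $\varepsilon$. Therefore
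$$P_{q_0}(\mathcal Q\text{ contains a vector orthogonal to }q_0)=r_{n-1}.\tag{1}$$

## 4 Identification under linear NR

### 4.1 Size of the conditional identified set

The main result shows that the placebo probabilities determine the diameter and the volume of $\mathcal Q$.

**Theorem 4.1.** *For every $n\ge2$ and $\beta\in(0,1)$ there is a constant $C=C(n,\beta)$ with the following property. For every $T$, every linear narrative and every $q_0$, each statement below holds with $P_{q_0}$-probability at least $1-\beta$.*

*(i) $\rho/C\le\operatorname{diam}\mathcal Q\le C\rho$.*

*(ii) For a given impulse response with $c=c(\phi_0)\ne0$, let $\zeta$ be the sine of the angle between $c$ and $q_0$. Both $\overline\eta-\eta_0$ and $\eta_0-\underline\eta$ lie between $\zeta^2\|c\|\rho/C$ and $C\|c\|\rho$.*

*(iii) $r/(Cr_n)\le\sigma(\mathcal Q)\le Cr/r_n$.*

*Proof.* See Appendix B.

The difficult part is the upper bound in (iii). It says that the volume of the set under a true narrative is no larger, in order, than the average volume of a nonempty placebo set.

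Once (iii) is known, the ratio in (i) has a simple explanation. A section of $\mathcal Q$ through $q_0$ is the conditional identified set of a model with one variable fewer. The width of $\mathcal Q$ is comparable to its volume, $r/r_n$, divided by the volume of that section, $r/r_{n-1}$.

### 4.2 A necessary and sufficient condition for consistency

**Theorem 4.2.** *Every linear narrative satisfies*
$$r_{n-1}\le\rho\le\frac{2(n-1)}{\sqrt{\log(1/r_{n-1})}} .$$
*Hence, for fixed $n$ and any sequence of linear narratives, $\operatorname{diam}\mathcal Q\to0$ in $P_{q_0}$-probability if and only if $r_{n-1}\to0$.*

*Proof.* See Appendix B.

With $\phi_0$ known, GKR's class of posteriors for $q$ consists of the distributions on $\mathcal Q$. The theorem therefore gives the exact condition under which this class collapses to the truth. When the condition fails, (1) shows that, with non-vanishing probability, the set contains a shock uncorrelated with the true one.

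A vanishing ex ante probability is not sufficient, by the last example of Section 2. Nor is a growing number of restrictions. The narrative that $\sum_{i\le t}\varepsilon_{1i}\ge0$ for every $t$ between $K$ and $2K$ has $K+1$ restrictions. It has $r\ge1/4$, because Brownian motion stays positive on $[1,2]$ with probability $1/4$.

### 4.3 Calculating the rate

The order of $\rho$ can be read from the sensitivity of the ex ante probability to each restriction. Define
$$\lambda_j=-\frac{\partial\log r}{\partial\tau_j}\ge0,\qquad\lambda=\sum_j\lambda_j,\qquad m=E[\varepsilon\mid\varepsilon\in\mathcal N].$$
Lemma B.1 shows that these derivatives exist and that $m=\sum_j\lambda_j\nu_j$.

**Proposition 4.1.** *For every linear narrative,*
$$\frac1\rho\ \asymp\ 1+\|m\|+\min_{\dim E\le n-2}\ \sum_j\lambda_j\operatorname{dist}(\nu_j,E)\ \lesssim\ \lambda ,$$
*where the minimum is over linear subspaces $E\subset\mathbb R^T$.*

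*Proof.* See Appendix B.

The parameter $q_0$ has $n-1$ degrees of freedom, so information confined to $n-2$ directions cannot pin it down. The minimum discards that information. Table 1 gives four cases, derived in Appendix A.

**Table 1: Resolution of Common Narratives**

| Narrative | Order of $\rho$ |
|---|---|
| Signs on $K$ dates | $1/K$ |
| Signs on $K$ dates, each shock of size at least $\tau$ | $1/(K(1+\tau))$ |
| The unordered dates of the $K\le T/2$ largest shocks | $1/(K\sqrt{\log(T/K)})$ |
| A complete ranking of the shocks on $K\ge2$ dates | $1/K^2$ |

The third row with $K=1$ is GKR's restriction for October 1979. It identifies the shock at the rate $(\log T)^{-1/2}$. With $T=500$, it has the same $\lambda$ as about 5.4 shock-sign restrictions.

### 4.4 Discussion

**Other restrictions.** Suppose the narrative is the answer to a set of questions, as in Section 3.3. Theorem 4.1 then also holds unconditionally, with $\rho$ evaluated at the realized answer. Its upper bounds survive the addition of any other restrictions that hold at the truth, since these only shrink the set. By a union bound, they also hold jointly for several shocks with separate questions.

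**Mechanism generating NR.** Suppose a true narrative is reported with a probability that depends on the shocks in any way and averages at least $\pi_0>0$. Conditioning on the report multiplies probabilities by at most $1/\pi_0$. Theorem 4.1 thus continues to hold, with $C$ depending also on $\pi_0$.

Some limit on selection is needed. Suppose a researcher selects the $K\le\sqrt T$ largest shocks and imposes only their signs. The selected shocks are of order $\sqrt{\log T}$, and the other shocks on those dates are of no larger order, so the set does not shrink. She attains the rate in Table 1 by also imposing the reason for her selection.

## 5 Optimality of the rate

The conditional identified set protects against every prior. The next result shows that giving up this protection cannot improve the order of accuracy.

**Theorem 5.1.** *For every $n\ge2$ and $\beta\in(0,1)$ there is $t=t(n,\beta)>0$ with the following property. For every linear narrative, every $c\ne0$ and every estimator $\hat\eta$, which may use $\phi_0$,*
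$$\int P_q\big(|\hat\eta-c'q|\le t\|c\|\rho\big)\,\sigma(dq)\le\beta .$$
*In particular, for fixed $n$ and known $\phi_0$, a sequence of linear narratives admits an estimator of $q$ that is consistent at every $q$ if and only if $r_{n-1}\to0$.*

*Proof.* See Appendix B.

Consider any confidence interval with coverage at least $\alpha$ at every $q$. Applying the theorem to one of its endpoints shows that its length exceeds $t\|c\|\rho$ with average probability at least $\alpha-\beta$.

## 6 Frequentist coverage under many NR

Now let $\phi$ be unknown, and consider a sequence of narratives indexed by $T$. As in GKR's application, use the reduced-form posterior under the prior $|\Sigma|^{-(n+1)/2}$, and discard draws that are unstable or have empty $\mathcal Q(\phi)$. The robust credible region $\widehat C_\alpha$ is a shortest interval containing $[\underline\eta(\phi),\overline\eta(\phi)]$ with posterior probability at least $\alpha$.

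**Assumption 6.1** (regular reduced form). The values of $n$, $p$, $\phi_0$ and $q_0$ are fixed, the VAR is stable, and $c(\phi_0)$ is not a multiple of $q_0$.

The last condition says that $\eta_0$ lies strictly inside its unrestricted range, $[-\|c(\phi_0)\|,\|c(\phi_0)\|]$.

**Assumption 6.2** (growth of the narrative). $\lambda\log(s/r)=o(\sqrt T)$.

For the single shock-rank restriction, the left side is of order $(\log T)^{3/2}$, so the assumption holds although every observation enters the NR. For shock-sign restrictions it allows $K=o(T^{1/4})$.

**Theorem 6.1.** *Let $\alpha\in(0,1)$, and let a sequence of linear narratives satisfy Assumptions 6.1 and 6.2. Under $P_{q_0}$, the endpoints of $\widehat C_\alpha$ differ from $\underline\eta$ and $\overline\eta$ by $o_P(\rho)$. The length of $\widehat C_\alpha$ divided by $\rho$ is bounded away from zero and infinity in probability, and*
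$$P_{q_0}(\eta_0\in\widehat C_\alpha)\to1 .$$

*Proof.* See Appendix B.

The region is thus conservative at every nominal level, yet its length has the order of the lower bound in Theorem 5.1. The result needs neither a statistic of fixed dimension nor differentiable bounds. It concerns coverage of $\eta_0$. I do not extend GKR's separate result on exact coverage of the whole conditional identified set.

## 7 Conclusion

In a Gaussian SVAR, the accuracy delivered by a true linear narrative about one shock is governed by a ratio of two placebo probabilities. The narrative identifies the shock in the limit exactly when the other shocks cannot mimic it. Both quantities can be evaluated before seeing any data, so narratives can be compared before the historical work is done.

The constants depend on $n$ and are not optimized, so the results give orders of magnitude. Historical-decomposition restrictions, non-Gaussian shocks, and estimated reduced forms beyond Assumption 6.2 are not covered.

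## Appendix A Example derivations

I apply Proposition 4.1. Let $\Pi$ be the projection on a subspace $E$ of dimension at most $n-2$. For a unit vector $\nu$, we have $\operatorname{dist}(\nu,E)\ge1-\|\Pi\nu\|^2$.

**Signs and sizes.** Each $\lambda_j$ equals the normal hazard rate at $\tau$, which is of order $1+\tau$. The $\nu_j$ are orthonormal. So $\|m\|=\sqrt K\lambda_1$, and $\sum_j\operatorname{dist}(\nu_j,E)$ lies between $K-n$ and $K$. This gives $1/\rho\asymp K(1+\tau)$, through $\|m\|$ when $K\le2n$ and through the sum otherwise.

**The $K$ largest shocks.** The normals are $(e_k-e_t)/\sqrt2$, with $k$ selected and $t$ not. By symmetry the $\lambda_j$ are equal. Summing the selected coordinates of $m=\sum_j\lambda_j\nu_j$ shows that $\lambda/\sqrt2$ is the expected sum of the $K$ largest of $T$ standard normals. This is of order $K\sqrt{\log(T/K)}$.

The average of $\|\Pi e_t\|^2$ over unselected dates is at most $2n/T$. For $T\ge32n$, the average of $\|\Pi\nu_j\|^2$ is therefore at most $(1+1/4)^2/2<0.8$, and $1/\rho\asymp\lambda$. For $T<32n$ there are only finitely many cases.

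**A complete ranking.** With the dates ordered, $\nu_j=(e_j-e_{j+1})/\sqrt2$. The same identity shows that $\lambda_j/\sqrt2$ is the expected sum of the $j$ largest of $K$ standard normals. Thus $\max_j\lambda_j\lesssim K$ and $\lambda\asymp K^2$. Since $\sum_j\nu_j\nu_j'$ has operator norm at most 2, we have $\sum_j\|\Pi\nu_j\|^2\le2n$. The minimum in Proposition 4.1 is at least $\lambda-2n\max_j\lambda_j$, so $1/\rho\asymp K^2$.

## Appendix B Omitted proofs

I use the following facts about a convex body $\Gamma\subset\mathbb R^k$ (see Schneider (2014) for background).

- **(F1)** If $\bar x$ is the centroid, then $-(\Gamma-\bar x)\subset k(\Gamma-\bar x)$.
- **(F2)** If $\Gamma$ has width $w$ in direction $e$, every section orthogonal to $e$ has volume at most $k|\Gamma|/w$. If $\Gamma=-\Gamma$, then also $|\Gamma|\le w|\Gamma\cap e^\perp|$.
- **(F3)** If $\Gamma=\{b:\sum_i|g_i'b|\le1\}$, then $1/|\Gamma|$ is within factors depending only on $k$ of $\sum_{\#I=k}|\det(g_i)_{i\in I}|$. This follows from John's theorem and the volume formula for the polar body $\sum_i[-g_i,g_i]$.
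- **(F4)** If $\Gamma=-\Gamma$, there are $b_1,\dots,b_k\in\Gamma$ such that every point of $\Gamma$ equals $\sum_it_ib_i$ with $|t_i|\le1$. To see this, maximize $|\det(b_1,\dots,b_k)|$ and use Cramer's rule.

Put $d=n-1$, $\kappa=1+\|m\|$ and $V=\sigma(\mathcal Q)$. Write $X\lesssim_PX'$ if for every $\beta$ there is $C(n,\beta)$ such that $P_{q_0}(X\le CX')\ge1-\beta$ for all linear narratives. This relation is transitive, and $\asymp_P$ denotes both directions.

**Lemma B.1.** *For $a\in\mathbb R^s$, let $\mathcal N_a=\{x:\nu_j'x\ge\tau_j-a_j\text{ for all }j\}$.*

*(a) The $\lambda_j$ exist, $m=\sum_j\lambda_j\nu_j$, and $\operatorname{Var}(\varepsilon\mid\varepsilon\in\mathcal N)\preceq I$. For all $a\in\mathbb R^s$ and $y\in\mathbb R^T$,*
$$\int_{\mathcal N_a}e^{y'x}\gamma(dx)\le r\exp\Big(\sum_j\lambda_ja_j+m'y+\tfrac12\|y\|^2\Big).\tag{B.1}$$

*(b) $P_{q_0}(\min_j(\nu_j'\varepsilon-\tau_j)\le\delta)\le\lambda\delta$ for all $\delta>0$, and $\lambda\ge1/2$.*

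*Proof.* (a) The function $R(a)=\gamma(\mathcal N_a)$ is a marginal of a log-concave function of $(x,a)$, so it is log-concave (Prékopa (1973)). It is positive near zero.

No two normals are parallel, because opposite normals would force $r=0$. Hence $\partial R/\partial a_j$ exists at zero and equals the integral of the Gaussian density over the face $\mathcal N\cap\{\nu_j'x=\tau_j\}$. This integral is thus $r\lambda_j$. A concave function with all partial derivatives at an interior point is differentiable there. Therefore $R(a)\le r\exp(\sum_j\lambda_ja_j)$.

The left side of (B.1) equals $e^{\|y\|^2/2}R(a+(\nu_j'y)_j)$. This gives (B.1) with $\sum_j\lambda_j\nu_j$ in place of $m$. For $a=0$, equality holds at $y=0$. Comparing first and second derivatives of the logarithms there gives the formula for $m$ and the variance bound.

(b) Suppose the smallest slack of $x\in\mathcal N$ is $\delta'\le\delta$, attained at $j$. Then $x-\delta'\nu_j$ lies on the $j$th face. It is no farther from the origin than $x$, because $\tau_j\ge0$. Such points $x$ therefore have Gaussian measure at most $\delta r\lambda_j$. Summing over $j$ proves the first claim.

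The smallest slack has mean at most $\nu_1'm\le\lambda$. Taking $\delta=1$ and using Markov's inequality gives $1\le2\lambda$. ∎

Because $\tau_j\ge0$, the set $\mathcal C=\{v\in\mathbb R^n:\nu_j'Zv\ge\tau_j\|v\|\text{ for all }j\}$ is a closed convex cone, and $\mathcal Q=\mathcal C\cap\mathcal S^{n-1}$. For $q\in\mathcal Q$, define the convex set
$$\mathcal K(q)=\{b\in q^\perp:\|b\|\le1,\ q+b\in\mathcal C\}.$$

**Lemma B.2.** *Fix $Z$ with $V>0$.*

*(a) For every $q\in\mathcal Q$, we have $|\mathcal K(q)|\lesssim V$ and $\max_{b\in\mathcal K(q)}\|b\|\asymp\operatorname{diam}\mathcal Q$.*

*(b) For each $\beta$ there is $t(n,\beta)\in(0,1)$ such that $-t\mathcal K(q)\subset\mathcal K(q)$ and $tV\le|\mathcal K(q)|$, for all $q\in\mathcal Q$ outside a set of $\sigma$-measure at most $\beta V$.*

*(c) Every ball $A\subset\mathbb R^n$ of radius $\delta$ satisfies $\sigma(\mathcal Q\cap A)\lesssim\delta V/\operatorname{diam}\mathcal Q$.*

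*Proof.* (a) The map $b\mapsto(q+b)/\|q+b\|$ has Jacobian of order one on $\|b\|\le1$. If $\theta$ is the largest angle between $q$ and a point of $\mathcal Q$, then $\operatorname{diam}\mathcal Q\asymp\theta$. Convexity gives $\max\|b\|=\tan\min(\theta,\pi/4)$.

(b) Let $\Gamma$ be the intersection of $\mathcal C$ with the unit ball, so that $|\Gamma|\asymp V$. Let $\bar x$ be its centroid, and put $D=\Gamma-\Gamma$. By (F1), $D\subset(n+1)(\Gamma-\bar x)$.

The body $\Gamma'=\bar x+(1-\beta/n)(\Gamma-\bar x)$ has volume at least $(1-\beta)|\Gamma|$. Its radial projection therefore covers at least a fraction $1-\beta$ of $\mathcal Q$. Take $q=x/\|x\|$ with $x\in\Gamma'$, and put $t_0=\beta/(n(n+1))$. Then $x+t_0D\subset\Gamma$. Adding $q-x\in\mathcal C$ gives $q+t_0D\subset\mathcal C$.

With $D_q=D\cap q^\perp$, we obtain
$$t_0D_q\subset\mathcal K(q)\subset2D_q .$$
The second inclusion holds because $(q+b)/2$ and $q/2$ lie in $\Gamma$ for $b\in\mathcal K(q)$. Since $D_q$ is symmetric, the first claim follows. For $y\in\Gamma$, both $y$ and $(y'q)q$ lie in $D$, so $y-(y'q)q\in2D_q$. Thus $|\Gamma|\le2|2D_q|$, which gives the second claim.

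(c) After doubling $\delta$, we may center the ball at some $q\in\mathcal Q$. By (a), there is $b\in\mathcal K(q)$ with $\|b\|\gtrsim\operatorname{diam}\mathcal Q$. The width of $\Gamma$ in direction $e=b/\|b\|$ is at least $\|b\|/2$. The part of $\Gamma$ that projects radially into the ball lies in the slab $|e'y|\le\delta$. Now apply (F2). ∎

**Lemma B.3.** *Let $\mathcal K=\mathcal K(q_0)$. Then*
$$r/r_n\lesssim_PV\asymp_P|\mathcal K|\qquad\text{and}\qquad\operatorname{diam}\mathcal Q\lesssim_P1/\kappa .$$
*Also, $-t\mathcal K\subset\mathcal K$ with probability at least $1-\beta$, for $t=t(n,\beta)$ as in Lemma B.2.*

*Proof.* Consider the auxiliary experiment that draws $q\sim\sigma$ and then $Z\sim P_q$. The joint density with respect to $\sigma\otimes P_*$ is $1(Zq\in\mathcal N)/r$. Thus $Z$ has density $V/r$, and $q$ is uniform on $\mathcal Q$ given $Z$. An event that is invariant under $(Z,q)\mapsto(ZO,O'q)$, for orthonormal $O$, has the same probability here as under $P_{q_0}$. All the events in the lemma are invariant.

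Lemma B.2(a) and (b) now give the last claim and $V\asymp_P|\mathcal K|$. Next,
$$P_{q_0}(V\le\beta r/r_n)=r^{-1}E_*[V\,1(0<V\le\beta r/r_n)]\le\beta ,$$
since $P_*(V>0)\le r_n$.

The bound on the diameter is trivial if $\|m\|\le1$. Otherwise let $\tilde q=Z'm/\|m\|^2$. Under $P_q$ its mean is $q$, and Lemma B.1(a) gives $E\|\tilde q-q\|^2\le n/\|m\|^2$. Apply Markov's inequality twice. With probability at least $1-\beta$, the ball around $\tilde q$ of radius $\sqrt{2n/\beta}/\|m\|$ contains at least half the measure of $\mathcal Q$. Lemma B.2(c) completes the proof. ∎

It remains to bound the volume from above. The next three lemmas compare both $|\mathcal K|$ and $r/r_n$ with the volume of the unit ball of a random norm. Define
$$N(v)=\sum_j\lambda_j|\nu_j'Zv|+\kappa\|v\|,\qquad\mathcal B(q)=\{b\in q^\perp:N(b)\le1\},\qquad Y=1/|\mathcal B(q_0)| .$$
Identify $q_0^\perp$ with $\mathbb R^d$, so that $Zb=Wb$. Then $Y$ depends only on $W$, and has the same law under $P_*$ and $P_{q_0}$.

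For $I\subset\{1,\dots,s\}$, let $v_I$ be the square root of the Gram determinant of $(\nu_j)_{j\in I}$. Put $S_0=1$ and
$$S_k=\sum_{\#I=k}v_I\prod_{j\in I}\lambda_j,\qquad\Psi_d=\sum_{k=0}^d\kappa^{d-k}S_k .$$

**Lemma B.4.** *$(EY^2)^{1/2}\lesssim\Psi_d$ and $\Psi_d\lesssim_PY$.*

*Proof.* Replacing $\|b\|$ by $\sum_i|b_i|$ changes $Y$ by a bounded factor. Apply (F3) to the vectors $\lambda_jW'\nu_j$ and $\kappa e_1,\dots,\kappa e_d$. This gives $Y\asymp\sum_lX_l$, where the $X_l$ are absolute determinants.

A determinant that uses the restrictions in $I$, with $\#I=k$, is distributed as $\kappa^{d-k}v_I\prod_{j\in I}\lambda_j$ times the absolute determinant of a $k\times k$ standard normal matrix. Hence $\sum_lEX_l\asymp\Psi_d$. Minkowski's inequality gives the first claim.

Drop the terms that vanish identically. Each $X_l/EX_l$ has one of $d+1$ fixed laws, none with an atom at zero. Choose $t>0$ such that $\Pr(X_l<tEX_l)\le\beta/2$ for all $l$. By Markov's inequality, with probability at least $1-\beta$, the indices with $X_l<tEX_l$ carry at most half of $\sum_lEX_l$. On that event $\sum_lX_l\ge(t/2)\sum_lEX_l$. ∎

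**Lemma B.5.** *$|\mathcal K|\lesssim_P1/Y$.*

*Proof.* Write $x_-=(|x|-x)/2$. If $\varepsilon\in\mathcal N$ and $b\in\mathcal K$, then $\nu_j'\varepsilon\ge\tau_j+(\nu_j'Wb)_-$ for every $j$. By (B.1) with $y=0$,
$$P_{q_0}(b\in\mathcal K\mid W)\le\exp\Big(-\sum_j\lambda_j(\nu_j'Wb)_-\Big)=\exp\Big(-\tfrac12\big[N(b)-\kappa\|b\|-m'Wb\big]\Big).$$
Fix $M>0$. On the event $\|W'm\|\le M\kappa$, integration over $b$ gives
$$E\big[\,|\mathcal K\cap\{\|b\|\le M/\kappa\}|\ \big|\ W\big]\le e^{(M+M^2)/2}\int_{\mathbb R^d}e^{-N(b)/2}\,db=e^{(M+M^2)/2}\,\frac{2^dd!}{Y}.$$
We have $\|W'm\|\lesssim_P\kappa$. Lemmas B.2(a) and B.3 give $\max_{b\in\mathcal K}\|b\|\lesssim_P1/\kappa$. Choose $M=M(n,\beta)$ large and apply Markov's inequality. ∎

**Lemma B.6.** *$r_n\lesssim r\Psi_d$.*

*Proof.* The idea is that a nonempty placebo set, however small, is surrounded by a sizeable set of directions that almost satisfy the narrative.

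*Step 1: a pointwise bound.* Let $H=1+\|Z'm\|/\kappa^2$. Let $A(q)$ be the event that $Z(q+\tilde b)\in\mathcal N$ for some $\tilde b\in2\mathcal B(q)$. I claim that, for every $Z$,
$$1(\mathcal Q\ne\emptyset)\lesssim H^d\int\frac{1(A(q))}{|\mathcal B(q)|}\,\sigma(dq).\tag{B.2}$$

Take $q^*\in\mathcal Q$. All the numbers $\nu_j'Zq^*$ are nonnegative, so
$$N(q^*)=m'Zq^*+\kappa\le\kappa^2H .$$
For $b\in H^{-1}\mathcal B(q^*)$, put $q=(q^*+b)/\sqrt{1+\|b\|^2}$. Since $\|b\|\le1/(\kappa H)\le1$, these points $q$ form a set of $\sigma$-measure $\gtrsim H^{-d}|\mathcal B(q^*)|$. It suffices to show that each satisfies $A(q)$ and $|\mathcal B(q)|\lesssim|\mathcal B(q^*)|$.

The vector $\tilde b=(\|b\|^2q^*-b)/\sqrt{1+\|b\|^2}$ is orthogonal to $q$, and
$$N(\tilde b)\le\|b\|^2\kappa^2H+1/H\le2 .$$
Also $q+\tilde b=\sqrt{1+\|b\|^2}\,q^*$. Since the thresholds are nonnegative, $Z(q+\tilde b)\in\mathcal N$. So $A(q)$ holds.

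If $x\in\mathcal B(q)$, then $|x'q^*|=|x'b|\le1/(\kappa^2H)$, and hence $N(x-(x'q^*)q^*)\le2$. Orthogonal projection thus maps $\mathcal B(q)$ into $2\mathcal B(q^*)$. Its Jacobian is $q'q^*\ge1/\sqrt2$. This proves (B.2).

*Step 2: expectations.* Take the $P_*$-expectation of (B.2). By rotation invariance,
$$r_n\lesssim E_*\big[H^d\,Y\,1(A(q_0))\big].$$
Condition on $W$, and put $a_j=2\max_{b\in\mathcal B(q_0)}|\nu_j'Wb|$. The event $A(q_0)$ implies $\varepsilon\in\mathcal N_a$. With $b_1,\dots,b_d\in\mathcal B(q_0)$ chosen as in (F4),
$$\sum_j\lambda_ja_j\le2\sum_{i=1}^d\sum_j\lambda_j|\nu_j'Wb_i|\le2d .$$
Using (B.1) with $y=\pm m/\kappa^2$ therefore gives
$$E_*\big[e^{|m'\varepsilon|/\kappa^2}\,1(\varepsilon\in\mathcal N_a)\ \big|\ W\big]\lesssim r .$$
Since $H^d\lesssim e^{|m'\varepsilon|/\kappa^2}(1+\|W'm\|/\kappa)^d$, we obtain
$$r_n\lesssim r\,E\big[(1+\|W'm\|/\kappa)^d\,Y\big].$$
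The moments of $\|W'm\|/\kappa$ are bounded by those of a $\chi_d$ variable. The Cauchy–Schwarz inequality and Lemma B.4 finish the proof. ∎

**Proof of Theorem 4.1.** Lemmas B.3–B.6 give the closed chain
$$\frac r{r_n}\lesssim_PV\asymp_P|\mathcal K|\lesssim_P\frac1Y\lesssim_P\frac1{\Psi_d}\lesssim\frac r{r_n}.\tag{B.3}$$
This proves (iii).

Fix a unit vector $e\in\mathbb R^d$, and let $w(e)=\max_{b\in\mathcal K}e'b$. The section $\mathcal K\cap e^\perp$ is defined by $\varepsilon$ and the restriction of $W$ to $e^\perp$. It is therefore distributed as the set $\mathcal K$ of the model with $n-1$ variables and the same narrative. By (B.3) for that model,
$$|\mathcal K\cap e^\perp|\asymp_Pr/r_{n-1}.$$
For $n=2$ this holds directly, because the section is a point and $r/r_1=1/2$.

By Lemma B.3, with probability at least $1-\beta$, the symmetric body $\mathcal K\cap(-\mathcal K)$ lies between $t\mathcal K$ and $\mathcal K$. Applying (F2) to it gives $|\mathcal K|\asymp_Pw(e)|\mathcal K\cap e^\perp|$. Hence
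$$w(e)\asymp_P\rho.\tag{B.4}$$
Using (B.4) for the $2d$ signed coordinate vectors gives $\max_{b\in\mathcal K}\|b\|\asymp_P\rho$. Lemma B.2(a) then proves (i), which implies the upper bound in (ii).

For the lower bound in (ii), take $\|c\|=1$ and $\zeta>0$. Let $e$ be the direction of the projection of $c$ on $q_0^\perp$. For some $M=M(n,\beta)\ge1$, with probability at least $1-\beta/2$, there is $b\in\mathcal K$ with $e'b\ge\rho/M$ and $\|b\|^2\le\|b\|\le M\rho$. With $t=\zeta/(2M^2)$, the point $(q_0+tb)/\|q_0+tb\|$ lies in $\mathcal Q$, so
$$\overline\eta-\eta_0\ge\frac{t\zeta\,e'b}{\sqrt2}-\frac{t^2\|b\|^2}2\ge\frac{\zeta^2\rho}{5M^3}.$$
Replacing $c$ by $-c$ treats the other endpoint. ∎

**Proof of Theorem 4.2.** The lower bound holds because $r_n\le1$. The upper bound is trivial if $r_d>1/e$, so assume $r_d\le1/e$. Choose $\theta\in(0,\pi/2]$ with $\tan^2(\theta/2)=1/\log(1/r_d)$.

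Let $\mathcal F$ be the set of $T\times d$ matrices $F$ such that $Fv\in\mathcal N$ for some unit $v$. Its Gaussian measure is $r_d$. Take independent standard normal matrices $F$ and $\tilde F$. Obtain $F^{(i)}$ from $F$ by replacing its first $i$ columns with those of $F\cos\theta+\tilde F\sin\theta$.

Gaussian hypercontractivity (Nelson (1973)) states that two standard normal vectors with correlation $\cos\theta\ge0$ both fall in a set of measure $\mu$ with probability at most $\mu^{2/(1+\cos\theta)}$. Since $2/(1+\cos\theta)=1+\tan^2(\theta/2)$,
$$(1-e^{-1})r_d\le\Pr(F^{(0)}\in\mathcal F,\ F^{(d)}\notin\mathcal F)\le\sum_{i=1}^d\Pr(F^{(i-1)}\in\mathcal F,\ F^{(i)}\notin\mathcal F).\tag{B.5}$$

For the $i$th term, form $Z\sim P_*$ from the $d-1$ columns common to $F^{(i-1)}$ and $F^{(i)}$, followed by the $i$th columns of $F$ and $\tilde F$. Let $J$ be the set of angles $t$ modulo $\pi$ for which $\mathcal Q$ meets
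$$\operatorname{span}(e_1,\dots,e_{d-1},\ e_d\cos t+e_{d+1}\sin t).$$
The $i$th term equals $P_*(0\in J,\ \theta\notin J)$.

If $\mathcal Q$ is empty, so is $J$. If $\mathcal Q$ meets the span of $e_1,\dots,e_{d-1}$, then $J$ is the whole circle. Otherwise $J$ is the set of directions in the projection of the convex cone $\mathcal C$ on the last two coordinates, which is an arc. In every case, $\{t:t\in J,\ t+\theta\notin J\}$ has length at most $\theta\,1(\mathcal Q\ne\emptyset)$.

The law of $J$ is rotation invariant, so each term on the right of (B.5) is at most $\theta r_n/\pi$. Therefore
$$\rho\le\frac{d\,\theta}{\pi(1-e^{-1})}\le d\,\theta\le\frac{2d}{\sqrt{\log(1/r_d)}} .$$
The final claim follows from Theorem 4.1(i). ∎

**Proof of Proposition 4.1.** Both $r_n/r$ and $\Psi_d$ are nonrandom, so (B.3) gives $r_n/r\asymp\Psi_d$. Likewise $r_{n-1}/r\asymp\Psi_{d-1}$, where $\Psi_0=1$.

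Let $\ell_k=\min_{\dim E\le k-1}\sum_j\lambda_j\operatorname{dist}(\nu_j,E)$, which is nonincreasing in $k$. The base-times-height formula gives
$$kS_k=\sum_{\#I=k-1}v_I\prod_{i\in I}\lambda_i\ \sum_j\lambda_j\operatorname{dist}\big(\nu_j,\operatorname{span}(\nu_i)_{i\in I}\big)\ge\ell_kS_{k-1}.$$

Conversely, let $E$ attain $\ell_k$, and let $\#I=k$ with $v_I>0$. The span of $(\nu_j)_{j\in I}$ contains a unit vector orthogonal to $E$. Write $v_I$ as a determinant in an orthonormal basis that starts with this vector, and expand along the first row. This gives
$$v_I\le\sum_{j\in I}\operatorname{dist}(\nu_j,E)\,v_{I\setminus\{j\}},$$
and hence $S_k\le\ell_kS_{k-1}$.

Thus $S_k\asymp\ell_1\cdots\ell_k$ for $k\le d$. Since the $\ell_k$ are nonincreasing, $\Psi_d\asymp\prod_{k\le d}(\kappa+\ell_k)$. It follows that $1/\rho\asymp\Psi_d/\Psi_{d-1}\asymp\kappa+\ell_d$. Finally, $\kappa+\ell_d\le1+2\lambda\le4\lambda$ by Lemma B.1. ∎

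**Proof of Theorem 5.1.** In the auxiliary experiment of Lemma B.3, draw a second point $\bar q$ uniformly from $\mathcal Q$, independently of $q$ given $Z$. By Jensen's inequality, the square of the integral in the theorem is at most the probability that both $c'q$ and $c'\bar q$ lie within $t\|c\|\rho$ of $\hat\eta$. This is at most
$$\Pr\big(|c'(q-\bar q)|\le2t\|c\|\rho\big).$$

Theorem 4.1(i) and Lemma B.2(c) give $M=M(n,\beta)$ such that $\Pr(\|q-\bar q\|<\rho/M)\le\beta^2/2$. By rotation invariance, the direction of $q-\bar q$ is uniform on the sphere. The displayed probability is therefore at most $\beta^2/2+\sigma\{v:|v_1|\le2tM\}$, which is at most $\beta^2$ for small $t$.

If $r_{n-1}\to0$, any measurable selection from $\mathcal Q$ is consistent by Theorem 4.2. Otherwise $\rho$ is bounded away from zero along a subsequence. An estimator consistent at every $q$ would then contradict the bound just proved, by dominated convergence. ∎

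**Proof of Theorem 6.1.** Put $L=\log(s/r)\ge\log2$. Assumption 6.2 and $\lambda\ge1/2$ give $L=o(\sqrt T)$. Fix a positive $\beta<\min(\alpha,1-\alpha)$. Constants may now depend on the fixed model.

*Step 1: estimation error.* Let $X$ have rows $x_t'$. By stability, each column of $(Z,X)$ is an affine function of $Z$ whose operator norm and intercept norm are bounded in $T$. Under $P_*$, the entries of $(Z,X)'\nu_j$ are thus Gaussian with bounded mean and variance. Hence
$$P_*\Big(\max_j\|(Z,X)'\nu_j\|>M\sqrt L\Big)\le Cs\,e^{-M^2L/C}.$$

For a standard normal vector $g$, the Hanson–Wright inequality (Rudelson and Vershynin (2013)) states that
$$\Pr(|g'Ag-Eg'Ag|>x)\le2\exp\big(-C^{-1}\min(x^2/\|A\|_F^2,\ x/\|A\|_{op})\big).$$
Consequently, for fixed $M$ and large $T$, the matrix $T^{-1}(Z,X)'(Z,X)$ is within $M\sqrt{L/T}$ of its nonsingular limit, except with $P_*$-probability $Ce^{-M^2L/C}$.

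Now $P_{q_0}\le P_*/r$ and $s/r=e^L$. For large $M$, both exceptional events therefore have $P_{q_0}$-probability at most $\beta$. Outside them, the least squares estimator is within $O(\sqrt{L/T})$ of $\phi_0$, and the normal-inverse-Wishart posterior has spread $O(T^{-1/2})$ around it. The posterior thus gives mass at least $1-\beta$ to a ball $\Phi_T$ around $\phi_0$ of radius $O(\sqrt{L/T})$.

The difference $Z(\phi)-Z$ equals $(Z,X)$ times a matrix of norm $O(\|\phi-\phi_0\|)$. For all $\phi\in\Phi_T$, it follows that
$$\max_j\|(Z(\phi)-Z)'\nu_j\|\le\delta_T,\qquad\text{where }\delta_T=O(L/\sqrt T)=o(1/\lambda).$$

*Step 2: stability of the set.* By Lemma B.1(b) and Theorem 4.1(i), outside further events of total probability $2\beta$, every restriction has slack at least $\beta/\lambda$ at $q_0$, and $\operatorname{diam}\mathcal Q\le C\rho$.

Put $t=\delta_T\lambda/\beta$, which tends to zero. For a unit vector $q$, let $x=(1-t)q+tq_0$, so that $0<\|x\|\le1$. Take $\phi\in\Phi_T$.

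- If $q\in\mathcal Q(\phi)$, then $\nu_j'Zx\ge\tau_j-\delta_T+t\beta/\lambda=\tau_j$ for all $j$. So $x/\|x\|\in\mathcal Q$.
- If $q\in\mathcal Q$, the same bound holds for $\nu_j'Z(\phi)x$. So $x/\|x\|\in\mathcal Q(\phi)$.

In both cases $\|x/\|x\|-q\|\le2t\|q-q_0\|$, and $\|q-q_0\|\le C\rho/(1-2t)$. Hence $\mathcal Q(\phi)$ is nonempty and within Hausdorff distance $o(\rho)$ of $\mathcal Q$.

Also $\|c(\phi)-c(\phi_0)\|=O(\sqrt{L/T})=o(1/\lambda)$, which is $o(\rho)$ by Proposition 4.1. So there is a nonrandom $\xi_T=o(\rho)$ such that $\underline\eta(\phi)$ and $\overline\eta(\phi)$ are within $\xi_T$ of $\underline\eta$ and $\overline\eta$ throughout $\Phi_T$.

*Step 3: the credible region.* For large $T$ no draw in $\Phi_T$ is discarded, so $\Phi_T$ keeps posterior mass at least $1-\beta>\max(\alpha,1-\alpha)$.

Because this mass exceeds $\alpha$, the length of $\widehat C_\alpha$ is at most $\overline\eta-\underline\eta+2\xi_T$. Because it exceeds $1-\alpha$, the region contains $[\underline\eta(\phi),\overline\eta(\phi)]$ for some $\phi\in\Phi_T$. Its endpoints are therefore within $3\xi_T$ of $\underline\eta$ and $\overline\eta$, with probability at least $1-4\beta$.

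Since $\beta$ is arbitrary, the first claim follows. The other two follow from Theorem 4.1(ii), because Assumption 6.1 gives $c(\phi_0)\ne0$ and $\zeta>0$. ∎
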